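# KKT Consistency of Optimality-Aware Projection: General Models Without Convergence or Alignment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality-Aware (OA) projection adds a vanishing radial correction to an orthogonal projection layer so that training can leave spurious stationary points. Its known KKT guarantee covers output-space optimization and linear probing. That guarantee assumes that the iterates converge to a stationary, strictly complementary limit at which the radial and orthogonal projections are aligned. We remove all four assumptions without changing the update rule. On every polytope, an explicit slowly saturating radial profile provides an escape direction at every spurious stationary point. For strongly convex or generic smooth losses, we prove that bounded mini-batch runs almost surely produce decisions converging to KKT points. With the usual residual responses, the parameters also converge along a path of finite length. The result covers fully trained smooth and ReLU networks under a rank condition. Counterexamples on a triangle show that arbitrary profiles can fail, that the exponent in our profile condition is optimal, and that boundedness is needed.

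## 1 Introduction

An orthogonal projection layer makes every prediction feasible, but its derivative discards the directions normal to the active face. Training can therefore stop at a decision that violates the KKT condition. Anonymous (2026) proposed OA projection as a remedy. It mixes the orthogonal projection with the Soft-Radial (SR) map of Schneider & Kuhn (2026), using a vanishing weight controlled by the previous KKT residual.

The main guarantee for this method is Theorem 6 of Anonymous (2026), which their Theorem 7 extends to linear probing. Write $\bar u$ for the limiting raw output, $\bar y$ for its projection, and $F$ for the face containing $\bar y$ in its relative interior. The guarantee assumes:

1. convergence of the iterates;
2. stationarity of the limit for the projected objective;
3. *strict complementarity*: $\bar u-\bar y$ lies in the relative interior of the normal cone of $F$;
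4. *alignment*: all normals at the radial projection of $\bar u$ are orthogonal to $F$.

These assumptions concern the unknown outcome of training. General parameterized models are left as an open problem there.

We replace the two geometric assumptions by a weaker condition, *visibility*, which can be enforced before training by choosing the radial profile. Our contributions are as follows.

- **Geometry.** On every polytope and for every anchor, an explicit admissible profile makes all points visible. On boxes, every profile does (Proposition 2). Visibility suffices for the conclusions of the earlier theorems (Theorem 3).
- **General models.** For bounded runs and nondegenerate losses, we prove convergence to KKT decisions for piecewise smooth models of full rank, including ReLU networks (Theorem 4). Convergence of the parameters becomes a conclusion.
- **Sharpness.** The earlier theorem becomes false if alignment is simply deleted. In our result, the profile exponent cannot be improved and boundedness cannot be dropped (Theorem 5).

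## 2 Related work

**Training through projections.** Yang et al. (2026) construct a conservative Jacobian for polyhedral projection and prove that Adam accumulates at critical points of the composed objective. Such points need not give KKT decisions. Veviurko et al. (2023) address vanishing gradients by locally smoothing the feasible set. Konathala et al. (2026) restore the missing directions with a penalty on the projection distance.

**Radial corrections.** Schneider & Kuhn (2026) show that the SR map is a homeomorphism onto the interior, with an almost everywhere invertible Jacobian. Their correspondence of stationary points concerns interior decisions. The closest work is Anonymous (2026). We take from it the algorithm, the use of a nonsummable drift along an escape direction, and the use of consecutive mini-batches. Our escape direction has to work on several projection cells at once and without alignment.

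**Nonsmooth stochastic approximation.** We use the limiting-trajectory method of Benaïm et al. (2005) and Davis et al. (2020), and model backpropagation by smooth selections as in Bolte & Pauwels (2020). On the usual time scale the radial correction disappears, so that method yields only stationarity of the projected objective. Our proof takes two further limits. One gives a growth-or-decay inequality in the spirit of Simon (1983). The other retains the radial correction.

## 3 Optimality-Aware Projection and Visibility

### 3.1 Problem statement

We work in the affine hull of the feasible polyhedron and put the anchor at the origin, so that
$$\mathcal C=\{y\in\mathbb R^d:\langle a_j,y\rangle\le1,\ j=1,\dots,q\}.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal C$. For a nonempty face $F$, let $Q_F$ be the orthogonal projector onto $T_F=\operatorname{span}(F-F)$, and let $N_F$ be the normal cone on its relative interior. On the closed *cell* $F+N_F$, the map $\Pi$ is affine with linear part $Q_F$ and takes values in $F$. Put $\mathfrak F(u)=\{F:u\in F+N_F\}$. This family includes the smallest face containing $\Pi u$.

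A *profile* is a $C^1$ function $\rho:[0,\infty)\to(0,1)$ with $\rho'>0$ and limit $1$. Write $\omega=\rho'/\rho$. The SR map is
$$p_{\rm SR}(u)=\frac{\rho(\|u\|^2)}{m(u)}\,u,\qquad m(u)=\max\{1,\langle a_1,u\rangle,\dots,\langle a_q,u\rangle\}.$$
The convex hull of its active branch Jacobians is
$$\mathcal J_{\rm SR}(u)=\Big\{\frac{\rho(\|u\|^2)}{m(u)}(I+uw^\top):\ w=2\omega(\|u\|^2)u-\frac a{m(u)},\ a\in\partial m(u)\Big\}.\tag{1}$$

Given contexts $z_1,\dots,z_N$, a model $g_\theta$, and $C^1$ losses $\ell_i=\ell(\cdot,z_i)$, set
$$U(\theta)=(g_\theta(z_i))_{i\le N},\qquad Y(\theta)=\Pi U(\theta),\qquad L(Y)=\sum_i\ell_i(y_i).$$
On stacked vectors, $\Pi$ and $p_{\rm SR}$ act blockwise, and faces are products of faces. Write $U_k=U(\theta_k)$ and $Y_k=Y(\theta_k)=(y_{k,i})_i$. A point $y\in\mathcal C$ is a *KKT point* of $\ell_i$ if
$$\operatorname{res}_i(y):=\operatorname{dist}(-\nabla\ell_i(y),N_{\mathcal C}(y))=0.$$

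The OA training algorithm is
$$\begin{aligned}\theta_{k+1}&=\theta_k-\gamma_kJ_k^\top W_kG_k,\\ G_k&=\big((1-\alpha_k)Q_k+\alpha_kS_k\big)^\top g_k,\\ g_k&=\nabla L\big((1-\alpha_k)Y_k+\alpha_kp_{\rm SR}(U_k)\big).\end{aligned}\tag{2}$$
Here $J_k$ is the model Jacobian, $Q_k=Q_{F_k}$ with $F_k\in\mathfrak F(U_k)$, and the blocks of $S_k$ belong to (1). We allow any such selections made before the batch $\mathcal B_k$ is drawn. The matrix $W_k$ multiplies block $i$ by the fraction of the batch occupied by sample $i$.

The weights are $\alpha_0=1$ and $\alpha_k=\eta_k\psi(\mathcal R_{k-1})$, where $\mathcal R_k$ is the root mean square of $\operatorname{res}_i(y_{k,i})$ over $\mathcal B_k$. The response $\psi:[0,\infty)\to[0,1]$ is continuous, nondecreasing, and zero exactly at $0$.

**Assumption 1 (Schedules and batches).** The deterministic schedules satisfy $\gamma_k>0$, $\eta_k\in[0,1]$, $\eta_k\to0$ and $\sum_k\gamma_k\eta_k=\infty$. Each batch is independent of the past. Batch sizes are bounded, and inclusion probabilities are bounded away from zero.

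### 3.2 Visibility

**Definition 1 (Visibility).** Let $\mathcal M(u)$ be the set of matrices $M=(I+PZP)^{-1}P$, where $Z$ is a nonnegative combination of $\{Q_F:F\in\mathfrak F(u)\}$ and $P$ is the orthogonal projector onto the common kernel of a nonempty subfamily of these $Q_F$. The point $u$ is *visible* if
$$\kappa:=1+2\omega(\|u\|^2)\langle u,Mu\rangle-\frac{\langle a,Mu\rangle}{m(u)}>0\quad\text{for all }M\in\mathcal M(u),\ a\in\partial m(u).\tag{3}$$

This inequality prevents the radial gradient from being cancelled by tangential gradients from the cells that meet at $u$.

**Proposition 2 (Sufficient conditions).**

(a) *Suppose $B(0,r)\subseteq\mathcal C\subseteq B(0,R)$. Every point is visible if*
$$t^{3/2}\,\frac{\rho'(t)}{\rho(t)}>\frac{R^4}{2r^3}\qquad\text{for all }t\ge r^2.\tag{4}$$
*One such profile is $\rho(t)=\exp\big(-3R^4r^{-3}/\sqrt{r^2+t}\big)$.*

(b) *If $\mathcal C$ is a box, possibly unbounded, every point is visible for every profile.*

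(c) *For every polyhedron and profile, a strictly complementary and aligned point is visible.*

The proof is in Appendix A.

## 4 Theoretical Analysis

### 4.1 KKT consistency of convergent runs

We first keep the affine models and $C^1$ losses of the earlier results.

**Theorem 3.** *Suppose Assumption 1 holds and $U$ is affine and surjective. Almost surely, if $\theta_k\to\bar\theta$, then $\Pi g_{\bar\theta}(z_i)$ is a KKT point of $\ell_i$ for every $i$ such that $g_{\bar\theta}(z_i)$ is visible.*

By Proposition 2(c), this contains Theorems 6 and 7 of Anonymous (2026). Under (4), or on a box, it requires nothing of the limit. The proof is in Appendix B.

### 4.2 Convergence to KKT points for general models

We now drop convergence and allow nonlinear models.

**Assumption 2 (Stochastic gradients).** $\mathbb EW_k=I/N$ and $\sum_k\gamma_k^2<\infty$.

**Assumption 3 (Model regularity).** Finitely many closed sets $\Theta_\nu$ cover the parameter space, and $U$ agrees on each $\Theta_\nu$ with a globally defined $C^1$ map $U^\nu$. The algorithm uses $J_k=DU^\nu(\theta_k)$ for some $\nu$ with $\theta_k\in\Theta_\nu$.

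Such a map $U$ is locally Lipschitz (Scholtes, 2012). We say that the model has *full rank on* a set $\Omega$ if there are uniformly bounded matrices $E(\theta)$ such that
$$DU^\nu(\theta)E(\theta)=I\qquad\text{whenever }\theta\in\Omega\cap\Theta_\nu.\tag{5}$$

For a $C^1$ model and compact $\Omega$, this says that the Jacobian is surjective on $\Omega$. For a ReLU network with an affine head and all layers trained, $\nu$ ranges over activation patterns. The derivative with respect to the head is the same for all patterns active at $\theta$. Hence (5) holds if the augmented last-layer features satisfy $\widetilde H\widetilde H^\top\succ0$ on the compact set $\Omega$. This is the earlier linear-probing condition, now imposed on trained features.

**Assumption 4 (Nondegenerate losses).** Each $\ell_i$ is $C^2$. Whenever $y$ lies in a face $F$ and $Q_F\nabla\ell_i(y)=0$, the map $Q_F\nabla^2\ell_i(y)$ is injective on $T_F$.

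Every strongly convex $C^2$ loss qualifies. So does almost every linear perturbation of any $C^2$ loss, by Sard's theorem applied to $Q_F\nabla\ell_i:\operatorname{aff}F\to T_F$. The assumption allows zero multipliers and linearly dependent active constraints.

**Theorem 4 (Main theorem).** *Suppose Assumptions 1–4 hold. Consider the event that $\{\theta_k\}$ is bounded, the model has full rank on its cluster set $\Omega$, and $g_\theta(z_i)$ is visible for all $\theta\in\Omega$ and all $i$. Almost surely on this event, each decision $y_{k,i}$ converges to a point $\bar y_i$ with*
$$0\in\nabla\ell_i(\bar y_i)+N_{\mathcal C}(\bar y_i).$$
*If $\psi(s)=O(s)$ as $s\downarrow0$, then also $\sum_k\|\theta_{k+1}-\theta_k\|<\infty$. The visibility requirement is automatic on every polytope under (4), and on every box.*

All three responses proposed by Anonymous (2026) satisfy $\psi(s)=O(s)$, and boundedness is their Assumption 2. When the losses are also convex, each $\bar y_i$ is a global minimizer over $\mathcal C$.

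For nonlinear models, a fixed escape direction no longer settles the matter. Tangential steps can be much larger than the radial correction, and a changing Jacobian can turn them into normal motion. Appendix C bounds their total length and then shows that the correction is summable. This is incompatible with a persistent KKT residual.

## 5 Counterexamples

Let $\mathcal C_0$ be the triangle with vertices $(1,1)$, $(5,1)$ and $(-3,-1)$:
$$\mathcal C_0=\{y:\ y_2\le1,\ \ 2y_2-y_1\le1,\ \ y_1-4y_2\le1\}.$$

**Theorem 5 (Sharpness).** *Let $N=1$ and let $U$ be the identity. Fix $\psi$ and $\{\eta_k\}$. In each case below, the decisions converge to a non-KKT point from a nonempty open set of initial points, whenever Assumption 1 holds, $\gamma_k\to0$, and $\sup_k\gamma_k$ is small enough.*

(a) *The profile is arbitrary, $\mathcal C=\varepsilon\mathcal C_0$ for small $\varepsilon$, and the loss is a suitable strongly convex quadratic. The runs are bounded. If $\rho$ is analytic, they converge to strictly complementary stationary points.*

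(b) *The set is $\mathcal C_0$, the loss is a suitable strongly convex quadratic, and $\rho$ is a suitable profile with $t^p\omega(t)\ge\Lambda$ for $t\ge r^2$. Here either $p>3/2$ and $\Lambda>0$ are arbitrary, or $p=3/2$ and $0<\Lambda<1/2$. The runs are bounded.*

(c) *The profile is arbitrary, the set is $\mathcal C_0$, and the loss is a suitable one satisfying Assumption 4. The runs are unbounded.*

Part (a) shows that alignment cannot simply be deleted for the rational, hyperbolic or exponential profiles used in earlier work. Part (b) shows that the exponent $3/2$ in (4) is optimal and that a lower bound on the constant is needed. Part (c) shows that no profile removes the need for boundedness. The proof is in Appendix D.

## 6 Conclusion

With a suitable radial profile, bounded OA training converges to KKT decisions on every polytope, for nondegenerate losses and nonlinear models of full rank. The guarantee is asymptotic and concerns the training samples. On elongated polytopes the profile in Proposition 2(a) is very small near the anchor, so we make no claim about practical speed. Rates remain open, as does the case of degenerate losses in Theorem 4.

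## References

Anonymous. Optimality-aware projection: Aligning projection geometry with constrained optimality. Submission to ICLR 2027, 2026.

M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44, 2005.

J. Bolte and E. Pauwels. A mathematical model for automatic differentiation in machine learning. *NeurIPS*, 2020.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20, 2020.

L. Konathala, L. Andolfi, and E. Giunchiglia. Casper: A projection-based neurosymbolic layer for scalable & guaranteed constraint satisfaction. arXiv:2611.33527, 2026.

P. J. Schneider and D. Kuhn. Soft-radial projection for constrained end-to-end learning. arXiv:2602.03461, 2026.

S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

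L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Annals of Mathematics*, 118, 1983.

G. Veviurko, W. Böhmer, and M. de Weerdt. You shall pass: Dealing with the zero-gradient problem in predict and optimize for convex optimization. arXiv:2307.16304, 2023.

Z. Yang, Z. Gu, and Y. Yuan. Efficient and provably convergent end-to-end training of deep neural networks with linear constraints. arXiv:2605.11526, 2026.

## A Analysis of the OA Projection Map

### A.1 Proof of Proposition 2

Since $P$ commutes with $PZP$, every $M\in\mathcal M(u)$ is symmetric with $0\preceq M\preceq I$. The vector $u-\Pi u$ is annihilated by every $Q_F$ with $F\in\mathfrak F(u)$, so $M$ fixes it. Write $m=m(u)$.

(a) If $u$ is interior, then $a=0$ and $\kappa\ge1$. Otherwise $\|u\|\ge r$. We have $\|a\|\le1/r$ and $\langle a,u\rangle\le m$. Also $m\ge\|u\|/R$, because $u/m\in\mathcal C$. Put $x=\langle u,Mu\rangle^{1/2}$, so that $\|Mu\|\le x$.

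If $x<rm$, then $\langle a,Mu\rangle<m$ and $\kappa>0$. If $x\ge rm$, the identity $Mu=u-(I-M)\Pi u$ gives $\langle a,Mu\rangle\le m+R/r$. Therefore
$$\kappa\ge2\omega(\|u\|^2)r^2m^2-\frac R{rm}\ge\frac{2r^2}{m}\Big(\frac{\omega(\|u\|^2)\|u\|^3}{R^3}-\frac R{2r^3}\Big)>0.$$
The stated profile satisfies $t^{3/2}\omega(t)\ge3\cdot2^{-3/2}R^4/(2r^3)$ for $t\ge r^2$, which implies (4).

(b) All $Q_F$, and hence all $M$, are diagonal, and each $a_j$ is a multiple of a coordinate vector. Thus $\langle a_j,Mu\rangle\le m$ for every active $j$, so $\kappa\ge2\omega\langle u,Mu\rangle$. This is positive unless $Mu=0$, in which case $\kappa=1$.

(c) Strict complementarity gives $\mathfrak F(u)=\{F\}$, so $M=I-Q_F$. If $F=\mathcal C$, then $\kappa=1$. Otherwise $u\notin\mathcal C$, and every $a\in\partial m(u)$ is normal to $\mathcal C$ at the radial projection $u/m$. Alignment gives $\langle a,Mu\rangle=\langle a,u\rangle=m$. Hence $Mu\ne0$ and $\kappa=2\omega\|Mu\|^2>0$. ∎

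### A.2 A common escape direction

**Proposition 6.** *Let $u$ be visible and $g\ne0$, and suppose $Q_Fg=0$ for some $F\in\mathfrak F(u)$. There are a unit vector $e$ and $c>0$ such that, for all $u'$ near $u$, all $F\in\mathfrak F(u')$ and all $S\in\mathcal J_{\rm SR}(u')$,*
$$Q_Fg=0\Rightarrow Q_Fe=0,\qquad Q_Fg\ne0\Rightarrow\langle e,Q_Fg\rangle\ge c,\qquad\langle e,S^\top g\rangle\ge c.\tag{6}$$

*Proof.* Let $P$ project onto the common kernel of those $Q_F$, $F\in\mathfrak F(u)$, that annihilate $g$. Then $Pg=g$. We claim that the compact set
$$\mathcal K=\operatorname{conv}\big(\{PQ_Fg:F\in\mathfrak F(u),\ Q_Fg\ne0\}\cup\{PS^\top g:S\in\mathcal J_{\rm SR}(u)\}\big)$$
does not contain $0$.

Otherwise, since $\mathcal J_{\rm SR}(u)$ is convex, some convex combination $\sum_F\lambda_FPQ_Fg+\lambda_0PS^\top g$ vanishes. If $\lambda_0=0$, pairing with $g$ gives $\sum_F\lambda_F\|Q_Fg\|^2=0$, which is impossible. If $\lambda_0>0$, formula (1) gives
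$$(I+PZP)g=-\langle u,g\rangle Pw$$
for a nonnegative combination $Z$ of the $Q_F$. Thus $g=-\langle u,g\rangle Mw$ with $M\in\mathcal M(u)$. Pairing with $u$ yields
$$0=\langle u,g\rangle(1+\langle w,Mu\rangle)=\kappa\langle u,g\rangle.$$
Visibility forces $\langle u,g\rangle=0$ and then $g=0$, a contradiction.

Let $e$ be the normalized point of least norm in $\mathcal K$. Then $Pe=e$, and $\langle e,\cdot\rangle$ has a positive minimum on $\mathcal K$. This proves (6) at $u$. Near $u$ we have $\mathfrak F(u')\subseteq\mathfrak F(u)$ and $\partial m(u')\subseteq\partial m(u)$. By (1), the conclusion persists after halving $c$. ∎

## B Proof of KKT Consistency for Convergent Runs

The following lemma adapts the consecutive-batch argument of Anonymous (2026).

**Lemma 7 (Persistent activation).** *Under Assumption 1, almost surely, if $y_{k,i}$ converges to a non-KKT point, then $\sum_k\gamma_k\alpha_k\mathbf 1\{i\in\mathcal B_k\}=\infty$.*

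*Proof.* The series $\sum_k\min\{1,\gamma_k\eta_k\}$ diverges along the even or the odd indices. Along those indices, the events $\{i\in\mathcal B_{k-1}\cap\mathcal B_k\}$ are independent, with probabilities bounded away from zero. A sum of independent $[0,1]$-valued variables diverges almost surely if the sum of their means does. Hence
$$\sum_k\gamma_k\eta_k\mathbf 1\{i\in\mathcal B_{k-1}\cap\mathcal B_k\}=\infty\quad\text{almost surely.}$$
The map $N_{\mathcal C}$ has a closed graph, so $\operatorname{res}_i$ is lower semicontinuous and is bounded away from zero near a non-KKT point. As batch sizes are bounded, $\alpha_k\ge c\eta_k\mathbf 1\{i\in\mathcal B_{k-1}\}$ for some $c>0$ and all large $k$. ∎

*Proof of Theorem 3.* Suppose $\bar u=g_{\bar\theta}(z_i)$ is visible and $\Pi\bar u$ is not a KKT point. Then $g=\nabla\ell_i(\Pi\bar u)\ne0$, and $g_{k,i}\to g$. We claim that there are $e$ and $c>0$ with
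$$\langle e,G_{k,i}\rangle\ge c\alpha_k\qquad\text{for all large }k.$$
If $Q_Fg\neq0$ for all $F\in\mathfrak F(\bar u)$, take $e=g$. The left side is then eventually bounded below by a positive constant. Otherwise take $e$ from Proposition 6. For large $k$, the term $\langle Q_{k,i}e,g_{k,i}\rangle$ is nonnegative, and $\langle e,S_{k,i}^\top g_{k,i}\rangle$ is bounded below by a positive constant. This proves the claim.

Let $J$ be the linear part of $U$. Choose $v$ so that $Jv$ equals $e$ in block $i$ and vanishes elsewhere. By (2), for some $c'>0$ and all large $k$,
$$\langle v,\theta_k-\theta_{k+1}\rangle\ge c'\gamma_k\alpha_k\mathbf 1\{i\in\mathcal B_k\}.$$
Summing and applying Lemma 7 contradicts the convergence of $\theta_k$. ∎

## C Proof of the Main Theorem

We work on the event in Theorem 4. Positive constants $c$ and $K$ may depend on the run and change between occurrences. The martingale series
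$$\sum_k\gamma_kJ_k^\top(W_k-I/N)G_k\tag{7}$$
converges almost surely on this event. Indeed, it is bounded in $L^2$ when stopped at the first exit of $\theta_k$ from any fixed ball.

### C.1 Limits along windows

A *label* $\iota$ specifies a model branch $\nu$, a face $F$ of $\mathcal C^N$, and an SR branch for each sample. Let $\Theta_\iota$ be the closed set of $\theta\in\Theta_\nu$ for which $U(\theta)\in F+N_F$ and these SR branches are active. Denote the three branch Jacobians by $J^\iota$, $Q^\iota$ and $S^\iota$, extended continuously off $\Theta_\iota$. Step $k$ defines a probability vector $(\lambda_{k,\iota})_\iota$ with $S_k=\sum_\iota\lambda_{k,\iota}S^\iota$. It is supported on labels with $\theta_k\in\Theta_\iota$, $J^\iota=J_k$ and face $F_k$.

A *clock* is a sequence $\varsigma_k\ge0$ with $\varsigma_k\to0$ and $\sum_k\varsigma_k=\infty$. Giving step $k$ the duration $\varsigma_k$ turns sequences into step functions of time. A *window limit* restricts these functions to intervals of fixed length moving to infinity, translates them to a common interval, and passes to a subsequence.

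Bounded functions with increments at most $K|s-s'|+o(1)$ then converge uniformly to Lipschitz functions, by Arzelà–Ascoli. Other bounded functions, such as the weights $\lambda_{k,\iota}$, converge weak\* in $L^\infty$. A product of one function of each kind converges weak\* to the product of the limits. Window limits of $\theta_k$ take values in $\Omega$.

**Lemma 8 (Chain rule).** *Suppose $\lambda_j\to\lambda$ weak\*, $h_j\to h$ uniformly with $h$ Lipschitz, and $\lambda_jh_j\to0$ uniformly. Then $h=0$ and $\dot h=0$ almost everywhere on $\{\lambda>0\}$. Moreover, a Lipschitz window limit $\theta(\cdot)$ satisfies, almost everywhere on $\{\lambda_\iota>0\}$,*
$$\theta\in\Theta_\iota,\qquad\dot U=J^\iota\dot\theta,\qquad\dot Y=Q^\iota\dot U,\qquad\tfrac d{ds}p_{\rm SR}(U)=S^\iota\dot U.\tag{8}$$

*Proof.* Passing to the limit gives $\lambda h=0$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, which proves the first statement. Taking $h=\operatorname{dist}(\theta,\Theta_\iota)$ gives the membership in (8). On $\Theta_\iota$, each of the three maps agrees with its smooth branch. Their derivatives along the curve therefore agree at almost every time spent in $\Theta_\iota$. ∎

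### C.2 Convergence of the decisions

Call $Y$ *face-critical* if $Q_F\nabla L(Y)=0$ for some face $F\ni Y$. The same equality then holds for the smallest face containing $Y$. By Assumption 4 and the inverse function theorem, each bounded set contains finitely many face-critical points. The next proof is the standard upcrossing argument; compare Davis et al. (2020).

**Lemma 9.** *The decisions $Y_k$ converge to a face-critical point $\bar Y$.*

*Proof.* Use the clock $\gamma_k$. Since $\alpha_k\to0$ and (7) converges, every window limit satisfies
$$\dot\theta=-\frac1N\sum_\iota\lambda_\iota(J^\iota)^\top Q^\iota\nabla L(Y).$$
Put $f=L\circ Y$. Equations (8) and (5) give, respectively,
$$\dot f=-N\|\dot\theta\|^2,\qquad\sum_\iota\lambda_\iota\|Q^\iota\nabla L(Y)\|^2=-N\langle E(\theta)\nabla L(Y),\dot\theta\rangle.$$
Thus $\dot f<0$ at almost every time when $Y$ lies outside the finite set $\mathcal Z$ of face-critical points in $Y(\Omega)$.

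Suppose $f(\theta_k)$ does not converge. It then crosses upward infinitely often a nondegenerate interval $[v,v']$ disjoint from $L(\mathcal Z)$. Start a window at the last index of each crossing for which $f\le v$. The durations of late crossings are bounded below. The limit therefore has $f(0)=v$ and $f\ge v$ on an initial interval, contradicting strict descent.

Hence $f$ is constant along every window limit, and $Y(s)\in\mathcal Z$ throughout. Every point of $\Omega$ starts such a limit, so $\operatorname{dist}(Y_k,\mathcal Z)\to0$. Since $\mathcal Z$ is finite and $Y_{k+1}-Y_k\to0$, the decisions converge. ∎

### C.3 A bound on tangential motion

Set $\bar g=\nabla L(\bar Y)$ and $H=\nabla^2L(\bar Y)$. Faces are closed and finite in number, so $\bar Y\in F_k$ for large $k$. Call a face containing $\bar Y$ *flat* if $Q_F\bar g=0$, and call a label flat if its face is. Define
$$D_k=\|Y_k-\bar Y\|,\qquad b_k=\mathbf 1\{Q_k\bar g\ne0\},\qquad\sigma_k=\gamma_k(\alpha_k+b_k).$$
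Let $\widehat G_k=(1-b_k)Q_k\nabla L(Y_k)$. Then $\|\widehat G_k\|\le KD_k$ and $G_k=\widehat G_k+O(\alpha_k+b_k)$. Consequently
$$\|\theta_{k+1}-\theta_k\|+\|Y_{k+1}-Y_k\|\le K(\gamma_kD_k+\sigma_k)\tag{9}$$
and
$$\theta_{k+1}-\theta_k=-\frac{\gamma_k}NJ_k^\top\widehat G_k-D_k\epsilon_k+O(\sigma_k),\qquad\epsilon_k=\frac{\gamma_k}{D_k}J_k^\top(W_k-I/N)\widehat G_k,\tag{10}$$
where $\epsilon_k=0$ if $D_k=0$.

For each fixed face-critical point in place of $\bar Y$, the $\epsilon_k$ are martingale differences of size $O(\gamma_k)$ on bounded sets. There are countably many such points. The argument for (7) therefore shows that $\sum_k\epsilon_k$ converges almost surely, although $\bar Y$ is random.

**Proposition 10.** *There is $K$ such that $\sum_{k<n}\gamma_kD_k\le K\big(1+\sum_{k<n}\sigma_k\big)$ for all $n$.*

*Proof.* Use the clock $\gamma_k$. Let $\Sigma(t)$ be the sum of $\sigma_k$ over the steps that meet $[t-T,t+T]$. It suffices to find $T$ and $K$ such that
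$$D(t)\le\tfrac14\big(D(t-T)+D(t+T)\big)+K\Sigma(t)\qquad\text{for all large }t.\tag{11}$$
To see this, integrate (11) up to time $\sum_{k<n}\gamma_k$. Since $D$ is bounded, the shifts change its integral by a bounded amount. Each $\sigma_k$ is counted for a time at most $2T+\gamma_k$. The terms with $k\ge n$ contribute a bounded amount because $\sigma_k\le2\gamma_k$. Rearranging gives the proposition.

*Rescaling.* Fix $T>1$ and suppose (11) fails for every $K$. Then there are $\tau_j\to\infty$ with
$$\delta_j:=D(\tau_j)>0,\qquad D(\tau_j\pm T)\le4\delta_j,\qquad\Sigma(\tau_j)=o(\delta_j).$$
Apply (9) and the discrete Gronwall inequality forward and backward from $\tau_j$. Both the maximum and the total variation of $D$ on the window are $O_T(\delta_j)$. Summation by parts then shows that all partial sums of $D_k\epsilon_k$ in the window are $o(\delta_j)$.

By (9), along a subsequence we have $\theta(\tau_j)\to\theta^*\in\Omega$, and
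$$x_j(s)=\frac{\theta(\tau_j+s)-\theta(\tau_j)}{\delta_j},\qquad\zeta_j(s)=\frac{Y(\tau_j+s)-\bar Y}{\delta_j}$$
converge uniformly on $[-T,T]$ to Lipschitz functions $x$ and $\zeta$. They satisfy $\|\zeta(0)\|=1$ and $\|\zeta(\pm T)\|\le4$.

*The limiting equation.* Steps with $b_k=1$ occupy time at most $\Sigma(\tau_j)\to0$. So every label with $\lambda_\iota\not\equiv0$ is flat, and it has $\theta^*\in\Theta_\iota$ by closedness. On flat steps, $\widehat G_k/\delta_j=Q_kH\zeta_j+o(1)$. Equation (10) yields
$$\dot x=-\frac1N\sum_\iota\lambda_\iota J^\iota(\theta^*)^\top Q^\iota H\zeta.\tag{12}$$

On $\Theta_\iota$, the map $Y$ equals $Q^\iota U^\nu$ plus a constant. Since $U^\nu$ is $C^1$, the oscillation of $\zeta_j-Q^\iota J^\iota(\theta^*)x_j$ over the times that use label $\iota$ tends to zero. Subtract its value at one such time, pass to a subsequence, and apply Lemma 8. Apply that lemma also to $(I-Q^\iota)\zeta_j$. Almost everywhere on $\{\lambda_\iota>0\}$, we obtain
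$$\dot\zeta=Q^\iota J^\iota(\theta^*)\dot x,\qquad Q^\iota\zeta=\zeta.\tag{13}$$

By Assumption 4, $\|Q^\iota H\zeta\|\ge c\|\zeta\|$ there. Pairing (12) with $E(\theta^*)H\zeta$ gives
$$c^2\|\zeta\|^2\le\sum_\iota\lambda_\iota\|Q^\iota H\zeta\|^2\le K\|\zeta\|\,\|\dot x\|.$$
For $V=\frac12\langle\zeta,H\zeta\rangle$, equations (12) and (13) give $\dot V=-N\|\dot x\|^2$. Therefore
$$\dot V\le-c\|\zeta\|^2,\qquad|V|\le K\|\zeta\|^2,\qquad\|\dot\zeta\|\le K\|\zeta\|,$$
with constants independent of $T$ and $\theta^*$.

*Contradiction.* We have $\|\zeta\|\ge e^{-K}$ on $[-1,1]$, so $V(-1)-V(1)\ge2c_1$ with $c_1=ce^{-2K}$. By monotonicity, $|V|\ge c_1$ throughout $[-T,-1]$ or throughout $[1,T]$. On that interval $\|\zeta\|^2\ge c_1/K$. Hence
$$32K\ge V(-T)-V(T)\ge cc_1(T-1)/K.$$
This is false for large $T$, which proves (11). ∎

### C.4 Summability of the correction

**Proposition 11.** *If $\bar g\ne0$, then $\sum_k\sigma_k<\infty$.*

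*Proof.* Suppose not, and use the clock $\varsigma_k=\sigma_k+\gamma_kD_k$. Steps with $\varsigma_k=0$ have $G_k=0$ and can be discarded. Put $A_k=\gamma_k\alpha_k/\varsigma_k$ and $B_k=\gamma_kb_k/\varsigma_k$. By Proposition 10, the time average of $A+B$ has a positive lower limit. So there is $c_0>0$ such that, for every $T$, arbitrarily late windows of length $T$ satisfy
$$\int(A+B)\,ds\ge c_0T.\tag{14}$$

Since $g_k-\bar g=O(D_k+\alpha_k)\to0$, equation (2) gives
$$\frac{\gamma_kG_k}{\varsigma_k}=A_kS_k^\top\bar g+B_kQ_k\bar g+h_k+o(1),\qquad h_k=\frac{\gamma_k(1-b_k)}{\varsigma_k}Q_k(g_k-\bar g).$$
The vectors $h_k$ are bounded. Take a limit along the windows in (14). Let $A_\iota,B_\iota,h_\iota$ be the weak\* limits of $\lambda_{k,\iota}A_k$, $\lambda_{k,\iota}B_k$ and $\lambda_{k,\iota}h_k$. They vanish almost everywhere on $\{\lambda_\iota=0\}$. Moreover, $B_\iota=0$ for flat labels, $h_\iota=0$ for the other labels, and $Q^\iota h_\iota=h_\iota$. Convergence of (7) gives
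$$\dot\theta=-\frac1N\sum_\iota(J^\iota)^\top v_\iota,\qquad v_\iota=A_\iota(S^\iota)^\top\bar g+B_\iota Q^\iota\bar g+h_\iota.\tag{15}$$
The sums $A=\sum_\iota A_\iota\in[0,1]$ and $B=\sum_\iota B_\iota$ satisfy (14).

*Upper bound on the speed.* Along the limit $Y\equiv\bar Y$, so (8) gives $Q^\iota\dot U=0$ on $\{\lambda_\iota>0\}$. Put $\chi=\langle\bar g,p_{\rm SR}(U)\rangle$. Pairing (15) with $\dot\theta$ and using (8), we find
$$N\|\dot\theta\|^2=-\sum_\iota\langle v_\iota,\dot U\rangle=-A\dot\chi.$$
Where $A=0$, both $\dot\theta$ and $\dot\chi$ vanish. Hence $N\|\dot\theta\|^2\le-\dot\chi$ almost everywhere. As $\chi$ is bounded on $\Omega$,
$$\int_0^T\|\dot\theta\|^2\,ds\le K,\qquad\text{with $K$ independent of }T.\tag{16}$$

*Lower bound on the speed.* Let $v=\sum_\iota v_\iota$. Multiplying (15) by $E(\theta)^\top$ gives $\|v\|\le K\|\dot\theta\|$.

Choose $i$ with $\bar g_i\ne0$. Every point of the compact set $\{g_\theta(z_i):\theta\in\Omega\}$ is visible and projects to $\bar y_i$. The smallest face containing $\bar y_i$ satisfies $Q_F\bar g_i=0$, by Lemma 9. So Proposition 6 applies at each of these points with $g=\bar g_i$, and a finite cover makes its constant uniform.

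At almost every time, pair block $i$ of $v$ with the escape vector for the current output. By (6), the $h_\iota$ terms vanish, the $B_\iota$ terms are nonnegative, and the $A_\iota$ terms total at least $cA$. Thus $A\le K\|\dot\theta\|$. Pairing $v$ with $\bar g$ also removes the $h_\iota$ terms and gives $\langle\bar g,v\rangle\ge cB-KA$. Therefore $A+B\le K\|\dot\theta\|$, with $K$ independent of $T$.

By (14), (16) and Cauchy–Schwarz, $c_0T\le K\sqrt T$ for every $T$. This is impossible. ∎

### C.5 Proof of Theorem 4

Lemma 9 gives $Y_k\to\bar Y$. If some $\bar y_i$ is not a KKT point, then $\bar g\ne0$. Proposition 11 gives $\sum_k\gamma_k\alpha_k<\infty$, contradicting Lemma 7. This proves the KKT assertion.

If $\bar g\ne0$, finite length follows from (9) and Propositions 10 and 11. Suppose $\bar g=0$. Then $b_k=0$ and $\mathcal R_{k-1}\le KD_{k-1}\le K(D_k+\gamma_{k-1})$. If $\psi(s)=O(s)$, it follows that
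$$\sigma_k\le K\eta_k\gamma_kD_k+K\gamma_k\gamma_{k-1}.$$
The last term is summable. Since $\eta_k\to0$, the first term can be absorbed into the left side of Proposition 10. Hence $\sum_k\gamma_kD_k$ and $\sum_k\sigma_k$ are finite, and (9) completes the proof. ∎

## D Proof of Theorem 5

Write $u=(x,t)$. For $\mathcal C_0$, we have $m(u)=2t-x$ whenever $1<x<t$.

**A trapping region.** Take $\ell(y)=\frac12\|y-(2,0)\|^2$. At $\bar y=(2,1)$ the gradient is the outward normal $(0,1)$, so $\bar y$ is not a KKT point. For $t>2$, let
$$\chi(t)=\frac{t\,\rho(4+t^2)}{2t-2}$$
be the second coordinate of $p_{\rm SR}(2,t)$. Its derivative has the sign of
$$\Delta(t)=2t^2(t-1)\,\omega(4+t^2)-1.$$

Suppose $\Delta(t_-)<0<\Delta(t_+)$ for some $2<t_-<t_+$. Consider the rectangle $[2-\delta,2+\delta]\times[t_-,t_+]$ with $\delta<\min\{1,t_--2\}$. On it, $\Pi u=(x,1)$ and
$$x_{k+1}-2=(1-\gamma_k)(x_k-2)+O(\gamma_k\alpha_k),\qquad t_{k+1}=t_k-\gamma_k\alpha_k(\chi'(t_k)+e_k),$$
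where $e_k\to0$ uniformly as $|x_k-2|+\alpha_k\to0$.

Choose $\delta$ small, and then bounds on $\alpha_k$ and $\gamma_k$ small. The first recursion preserves $|x_k-2|\le\delta$. The second moves inward near $t_-$ and $t_+$, so the rectangle is invariant. Only finitely many steps can violate the bound on $\alpha_k$, because $\alpha_k\le\eta_k\to0$ for $k\ge1$. If $\sup_k\gamma_k$ is small, runs that start near the center stay in the rectangle during those steps. They stay forever, and the first recursion gives $x_k\to2$. Thus $\Pi u_k\to\bar y$.

A level where $\chi'\ne0$ can eventually be crossed by $t_k$ in only one direction. So $\chi'$ vanishes on $(\liminf t_k,\limsup t_k)$. If $\rho$ is analytic, this interval is empty and $u_k\to(2,\bar t)$ with $\bar t>2$. This point is strictly complementary and stationary for $\ell\circ\Pi$.

**(a)** On $\varepsilon\mathcal C_0$, use the loss $\frac12\|y-(2\varepsilon,0)\|^2$. In the coordinates $u/\varepsilon$, this is the preceding problem with profile $\rho(\varepsilon^2\cdot)$ and response $\psi(\varepsilon\,\cdot)$. For small $\varepsilon$,
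$$\Delta(3)=36\varepsilon^2\omega(13\varepsilon^2)-1<0,\qquad\Delta(1/\varepsilon)=2(\varepsilon^{-1}-1)\,\omega(1+4\varepsilon^2)-1>0.$$

**(b)** Start with $\omega(s)=\Lambda\max\{s,r^2\}^{-p}$. For the stated values of $p$ and $\Lambda$, we have $\Delta(t_-)<0$ for large $t_-$. Add a nonnegative continuous bump supported near $4+t_+^2$, where $t_+=t_-+1$, so that $\Delta(t_+)>0$. Then $\rho(s)=\exp(-\int_s^\infty\omega)$ is a profile with a trapping region.

**(c)** Take $\ell(y)=y_1-2y_2+\max\{0,2-y_1\}^3$. It is $C^2$ and its gradient never vanishes. Parameterize each edge by $y_1$. The derivative along the edge is $s-3\max\{0,2-y_1\}^2$, with $s\in\{1,\frac12,0\}$. For $s>0$, every zero is simple. The edge with $s=0$ has $y_1\le1$ and contains no zero. So Assumption 4 holds.

On the open set $\mathcal O=\{5<x<t\}$, the projection is the vertex $(5,1)$ and $Q_k=0$. This vertex is not a KKT point, since $(-1,0)$ is a feasible descent direction. If $u_k\in\mathcal O$ and $\alpha_k\le3/5$, the mixed output has first coordinate at least $2$, so $g_k=(1,-2)$. On $\mathcal O$ we have $\langle(1,-2),p_{\rm SR}(u)\rangle=-\rho(\|u\|^2)$. Hence
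$$u_{k+1}=\big(1+2\gamma_k\alpha_k\rho'(\|u_k\|^2)\big)u_k\in\mathcal O.$$
Small step sizes handle the finitely many earlier iterations as before. The decision is therefore $(5,1)$ forever. Finally, $\sum_k\gamma_k\alpha_k=\infty$ by Lemma 7, and $\rho'$ is bounded away from zero on compact sets, so $\|u_k\|\to\infty$. ∎
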